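\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Mbot}{\textbf{Multi\_Bot}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cl}[1]{\mathsf{#1}}

\title{The Limits of Additive Measures for Job Scheduling with Reconfigurable Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $4/3$-approximation of Berg\'e, Chaikovskaia, Gayon and Quilliot for the \Mbot\ problem selects a packing of jobs from its volume and one additive measure, the scale, and then schedules it. We determine how far this method can go with $r$ additive measures of the team sizes. We consider the algorithms which apply any test to these quantities that all schedulable packings pass, take a minimum-volume packing at the smallest successful guess of the optimum, and schedule it optimally. Their best ratio is exactly $4/3$ for $r=1$, exactly $14/11$ for $r=2$, and $1+(\ln r-\ln\ln r+O(1))/r$ for large $r$. The lower bounds concern this class of algorithms and need no complexity assumption. The ratio $14/11$ is reached in polynomial time. Our construction also shows that geometric rounding is an asymptotically optimal deterministic summary for the makespan under insertions and deletions of jobs, leading constant included.
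\end{abstract}

\section{Introduction}

Mobile robots and workers can be regrouped from one period to the next, so that each task is handled by a team of suitable size. Planning such a system involves two decisions: which teams to form, and when each of them works. It is convenient to take these decisions one after the other. The first one must then rely on a few aggregate numbers which predict whether the second one will go well.

In the \Mbot\ problem, a team of $p$ identical resources produces $c_{pk}$ units of type $k$ in one period. Given demands must be met within $T$ periods, with as few resources as possible. Berg\'e, Chaikovskaia, Gayon and Quilliot~\cite{bcgq} give a $\frac43$-approximation for this strongly NP-hard problem, called \textsc{Bot-approx}. For each guess $\lambda$ of the optimum, it selects a collection of teams, a \emph{packing}, of minimum volume subject to a bound on one weighted count of the teams, the \emph{scale}. It then distributes the teams with Graham's LPT rule~\cite{graham}. These authors announce a PTAS, which they regard as too slow for applications. They propose instead to replace LPT by \textsc{Multifit}, whose ratio is $\frac{13}{11}$~\cite{cgj,yue}, and they leave open which properties the packing should then have.

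The relevant tools come from bin packing and identical-machines scheduling. The scale is a \emph{dual feasible function}, a classical source of lower bounds~\cite{ccm,fs}. The approximation scheme of Hochbaum and Shmoys~\cite{hs} counts the large items in each size class. With geometric classes, about $\frac1\eps\ln\frac1\eps$ counters determine the makespan within a factor $1+\eps$, as Cormode and Vesel\'y~\cite{cv} note for streaming algorithms. The lower bound of~\cite{cv} concerns a different setting, comparison-based algorithms for bin packing. We know of no earlier lower bound matching this number of counters for the makespan.

Our main result (Theorem~\ref{th:main}) gives the trade-off between the number $r$ of additive measures which are tested and the best ratio $\rho_r$ of the method, defined precisely in Section~\ref{subsec:presentation}:
\[
\rho_0=2,\quad \rho_1=\frac43,\quad \rho_2=\frac{14}{11},\quad \frac65\le\rho_3\le\frac54,\quad
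\rho_r=1+\frac{\ln r-\ln\ln r+O(1)}{r}.
\]
The parameter $r$ is natural because each measure adds one dimension to the dynamic program of~\cite{bcgq}. The result has three consequences for this method. First, the scale of~\cite{bcgq} is the best single measure, and no change of scheduler improves the ratio $\frac43$. Second, one more measure gives $\frac{14}{11}$ within the running time stated in~\cite{bcgq}, whereas $\frac{13}{11}$ requires at least four measures (eight suffice). Third, no choice of measures saves more than $6/\eps$ of the counters of geometric rounding. These are limits of a method: they do not say that \Mbot\ itself is hard to approximate.

Section~\ref{sec:notation} fixes the notations and Section~\ref{sec:prelim} gives a first example. Section~\ref{sec:structure} defines the class of algorithms and reduces the main result to a question on multisets of items. This question is treated in Section~\ref{sec:few} for few measures and in Section~\ref{sec:many} for many.

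\section{Problem description and notations}\label{sec:notation}

\subsection{Schedules and packings}

An instance of \Mbot\ consists of a horizon $T$, integer demands $d_k\ge1$ for $1\le k\le K$, and integer capacities $c_{pk}\ge0$ for $1\le p\le P$. Each type has at least one positive capacity. A team of $p$ resources is called a \emph{$p$-resource}. A \emph{schedule} gives the number $x_{pkt}\in\mathbb N$ of $p$-resources working on type $k$ in period $t$. The problem is to
\[
\text{minimize } H=\max_{1\le t\le T}\sum_{p,k}p\,x_{pkt}
\quad\text{subject to}\quad \sum_{p,t}c_{pk}\,x_{pkt}\ge d_k\ \text{ for all }k.
\]
The optimum is denoted by $H^*$. As in~\cite{bcgq}, $K$, $P$ and $T$ are encoded in unary, and capacities and demands in binary. In our examples, unspecified capacities are zero.

A \emph{packing} $\bm\pi=(x_{pk})_{p,k}$ lists the teams without their periods. It is \emph{feasible} if $\sum_p c_{pk}x_{pk}\ge d_k$ for all $k$. Its \emph{volume} is $\sum_{p,k}p\,x_{pk}$. To \emph{schedule} $\bm\pi$ is to assign each of its teams to a period.

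\subsection{Profiles, measures and scales}

Fix an integer $\lambda\ge1$. A \emph{profile} is a vector $X\in\mathbb N^\lambda$, seen as a multiset with $X_p$ \emph{items} of size $p$. A packing whose teams have size at most $\lambda$ has the profile $X_p=\sum_k x_{pk}$. We write $\vol(X)=\sum_p pX_p$, and $\opt_T(X)$ for the smallest maximum load of a distribution of $X$ into $T$ boxes. A \emph{pattern} is a profile of volume at most $\lambda$.

\begin{definition}[Measure and scale]
A \emph{measure} is a function $g:\{1,\dots,\lambda\}\to\mathbb Q$, extended to profiles by $g(X)=\sum_p g(p)X_p$. For $\Lambda\ge\lambda$, a \emph{$\Lambda$-scale} is a nonnegative measure such that $g(R)\le1$ for every profile $R$ of volume at most $\Lambda$.
\end{definition}

If $g$ is a $\Lambda$-scale and $\opt_T(X)\le\Lambda$, then $g(X)\le T$. The scale of~\cite{bcgq} is the $\lambda$-scale equal to $0$ for $p\le\frac\lambda3$, to $\frac12$ for $\frac\lambda3<p\le\frac{2\lambda}3$, and to $1$ above.

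\begin{definition}[Certification]
Let $\sigma=(\sigma_1,\dots,\sigma_r)$ be measures. The \emph{signature} of a profile $X$ is $(\vol(X),\sigma_1(X),\dots,\sigma_r(X))$. We say that $\sigma$ \emph{certifies} $\Lambda$ if, for all $T\ge1$ and all profiles $X,Y$ with the same signature,
\[
\opt_T(X)\le\lambda\quad\Longrightarrow\quad\opt_T(Y)\le\Lambda .
\]
\end{definition}

\section{Preliminaries}\label{sec:prelim}

\subsection{Small items}

We use the usual list-scheduling argument~\cite{graham,hs} in the following form.

\begin{lemma}\label{le:greedy}
Let $\vol(Y)\le\lambda T$. Suppose that some items of $Y$ are placed in $T$ boxes with loads at most $\Lambda$, and that the others have size at most $\Lambda-\lambda$. Then $\opt_T(Y)\le\Lambda$.
\end{lemma}
\begin{proof}
Add the remaining items one by one to a least loaded box. Before each addition, this box has load at most $\lambda$.
\end{proof}

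\subsection{Changing the scheduler}

For each $\lambda<3P$, \textsc{Bot-approx} computes a feasible packing of minimum volume among those with team sizes at most $\lambda$, volume at most $\lambda T$ and scale at most $T$, if one exists. It also computes one without these conditions, which is the guess $\lambda=\infty$. It schedules all these packings and returns the best schedule.

\begin{proposition}\label{pr:example}
Whatever algorithm schedules these packings, the worst-case ratio of \textsc{Bot-approx} is at least $\frac43$, even for $K=2$.
\end{proposition}
\begin{proof}
For $n\ge2$, let $T=4n+5$, $P=3n-1$, $d_1=d_2=4n+4$, $c_{1,1}=1$, $c_{n,1}=n+1$ and $c_{P,2}=1$. Using a $P$-resource and a $1$-resource in $4n+4$ periods gives $H^*\le3n$.

The unique feasible packing of minimum volume consists of four $n$-resources and $T-1$ teams of size $P$. Its volume exceeds $(3n-1)T$, so no guess $\lambda<3n$ succeeds. It satisfies the conditions for every $\lambda\ge3n$, so it is the only packing computed. In any schedule of this packing, either a $P$-resource shares its period with another team, or the four $n$-resources share one period. Hence $H\ge4n-1$.
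\end{proof}

Any improvement must therefore come from the selection of the packing.

\section{Structure and analysis of filtering algorithms}\label{sec:structure}

\subsection{Presentation of the algorithms}\label{subsec:presentation}

\begin{definition}[Filter]
An \emph{$r$-filter} specifies $r$ measures for each $\lambda\ge1$. For each pair $(\lambda,T)$, it also specifies which profiles in $\mathbb N^\lambda$ are \emph{accepted}, subject to two conditions:
\begin{itemize}
\item the decision depends only on $\lambda$, $T$ and the signature of the profile;
\item every profile $X$ with $\opt_T(X)\le\lambda$ is accepted.
\end{itemize}
A packing is accepted at $\lambda$ if its team sizes are at most $\lambda$ and its profile is accepted. The filter is \emph{monotone} if, for each $T$, a packing accepted at $\lambda$ is accepted at every $\lambda'\ge\lambda$.
\end{definition}

The measures may be negative and may depend on $\lambda$ in any way, but not on the instance. The acceptance rule need not be linear or efficiently computable. The conditions of \textsc{Bot-approx} form a monotone $1$-filter. Each filter defines an algorithm, which we call \textsc{Bot-filter}:
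\begin{itemize}
\item \textbf{Step 1.} Find the smallest $\lambda$ at which some feasible packing is accepted.
\item \textbf{Step 2.} Among these packings, select one of minimum volume.
\item \textbf{Step 3.} Schedule it optimally.
\end{itemize}
The packing of an optimal schedule is accepted at $H^*$, so Step~1 finds $\lambda\le H^*$. The \emph{ratio} of a filter is the supremum of $H/H^*$ over all instances and all ways of breaking ties. Let $\rho_r$ be the infimum of the ratios of all $r$-filters.

\begin{theorem}[Best ratio with $r$ measures]\label{th:main}
\leavevmode
\begin{enumerate}
\item We have $\rho_0=2$, $\rho_1=\frac43$, $\rho_2=\frac{14}{11}$, $\frac65\le\rho_3\le\frac54$ and $\rho_8\le\frac{13}{11}$.
\item Let $0<\eps<1$ be rational. If $r\eps\ge\ln\frac1\eps+1$, then $\rho_r\le1+\eps$. If $r\eps\le\ln\frac1\eps-5$, then $\rho_r\ge1+\eps$. Consequently, as $r\to\infty$,
\[
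\rho_r=1+\frac{\ln r-\ln\ln r+O(1)}{r}.
\]
\end{enumerate}
The lower bounds hold for every way of breaking ties. For monotone filters, they also hold if Steps~2 and~3 are run for all guesses, including $\infty$, and the best schedule is returned.
\end{theorem}
\begin{proof}
Theorem~\ref{th:transfer} below converts statements on certification into bounds on $\rho_r$, and gives the last two sentences. Item~1 then follows from Theorems~\ref{th:fewlower} and~\ref{th:fewupper}, by letting $n\to\infty$ in the former. The two implications of item~2 follow from Theorem~\ref{th:many}.

For the final formula, take a rational $\eps=(\ln r-\ln\ln r+\theta)/r$ with $\theta$ bounded. Then $r\eps=\ln\frac1\eps+\theta+o(1)$. For large $r$, the first implication applies when $\theta\in[2,3]$ and the second when $\theta\in[-7,-6]$.
\end{proof}

\subsection{Transformation of two profiles into an instance}

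If a filter confuses a good profile with a bad one, some instance forces it to select the bad one.

\begin{theorem}\label{th:transfer}
\leavevmode
\begin{enumerate}
\item If for every $\lambda$ some $r$ measures certify $\rho\lambda$, then $\rho_r\le\rho$.
\item Let $\lambda\le\Lambda\le2\lambda-2$ be integers. Suppose that the measures of a filter at $\lambda$ do not certify $\Lambda$. Then some instance with $H^*=\lambda$ has a unique feasible packing $\bm\pi$ of minimum volume, and:
\begin{itemize}
\item $\bm\pi$ is accepted at $\lambda$, and no feasible packing is accepted below $\lambda$;
\item every schedule of $\bm\pi$ has $H\ge\Lambda$.
\end{itemize}
Thus \textsc{Bot-filter} selects $\bm\pi$, and a monotone filter selects it at every guess $\lambda'\ge\lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Accept a profile if it has the signature of some $X$ with $\opt_T(X)\le\lambda$. The returned schedule has $H\le\rho\lambda\le\rho H^*$.

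2. Take $X,Y$ with the same signature, $\opt_T(X)\le\lambda$ and $\opt_T(Y)>\Lambda$. Let $n=2\vol(Y)$. The instance has $P=\lambda$, horizon $T'=T+n+1$, and the following types $k$:
\begin{itemize}
\item for each item of $Y$ of size $p\ge2$, a type with $d_k=c_{pk}=p+1$ and $c_{1k}=1$;
\item for each item of $Y$ of size $1$, a type with $d_k=c_{1k}=1$;
\item two \emph{padding} types: one with $d_k=n$ and $c_{\lambda-1,k}=1$, and one with $d_k=c_{\lambda k}=1$.
\end{itemize}
The last type forces a team of size $\lambda$. So $H^*\ge\lambda$, and no feasible packing is accepted below $\lambda$. The types coming from $Y$ can be served by at most $n$ teams of size $1$, which fit beside the $n$ teams of size $\lambda-1$. Hence $H^*=\lambda$.

The volume is minimized type by type. The unique minimizer $\bm\pi$ has profile $Y+Z$, where $Z$ consists of the $n+1$ padding items. This profile has the signature of $X+Z$, and $\opt_{T'}(X+Z)\le\lambda$. Therefore $\bm\pi$ is accepted at $\lambda$.

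Suppose that $\bm\pi$ has a schedule with $H\le\Lambda-1$. As $2(\lambda-1)\ge\Lambda$, the padding items occupy $n+1$ distinct periods. The items of $Y$ in these periods have size at most $\Lambda-\lambda$, and all other items of $Y$ lie in the $T$ remaining periods. Since $\vol(Y)=\vol(X)\le\lambda T$, Lemma~\ref{le:greedy} gives $\opt_T(Y)\le\Lambda$, a contradiction.
\end{proof}

\section{Certification with few measures}\label{sec:few}

For the lower bounds, we show that the span of the volume and the measures must contain many scales. We then check that these scales do not fit in a space of small dimension.

\subsection{Dominating scales}

In this subsection, $\lambda\le\Lambda<2\lambda-2$ are integers and $\sigma_1,\dots,\sigma_r$ certify $\Lambda$. Let $W$ be the rational vector space spanned by $\vol,\sigma_1,\dots,\sigma_r$. Call a scale $g$ \emph{saturated} if $g(\lambda-1)=g(\lambda)=1$, and let $\G$ be the set of saturated $\lambda$-scales in $W$.

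\begin{lemma}\label{le:dominate}
For every saturated $\Lambda$-scale $h$, there is $g\in\G$ with $g(p)\ge h(p)$ for all $p$. Moreover, if $\G\neq\emptyset$, then $r\ge1$ and $\G$ lies in an affine space of dimension at most $r-1$.
\end{lemma}
\begin{proof}
Consider the following finite system in the unknown $g\in W$: $g(R)\le1$ for every pattern $R$, and $g(p)\ge h(p)$ for every $p$. Suppose that it has no solution. By Farkas' lemma, there are nonnegative integers $x_R$ and $Y_p$ such that
\[
\sum_R x_R\,g(R)=g(Y)\ \text{ for all }g\in W,
\qquad\text{and}\qquad h(Y)>\sum_R x_R .
\]
Put $X=\sum_R x_RR$ and $T=\sum_R x_R$. Then $X$ and $Y$ have the same signature. As $Y\ne0$ and the volumes agree, $T\ge1$. We have $\opt_T(X)\le\lambda$, while $h(Y)>T$ implies $\opt_T(Y)>\Lambda$. This contradicts certification, so a solution $g$ exists. It is nonnegative and saturated because $h(p)\le g(p)\le1$ for all $p$.

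The linear map $g\mapsto(g(\lambda-1),g(\lambda))$ sends $\vol$ to $(\lambda-1,\lambda)$ and every element of $\G$ to $(1,1)$. If $\G\ne\emptyset$, it thus has rank $2$ on $W$, and $\G$ lies in a fibre of dimension $\dim W-2\le r-1$.
\end{proof}

We apply this lemma to a variant of the dual feasible functions of Carlier, Clautiaux and Moukrim~\cite{ccm}. For an integer $b$ with $\Lambda-\lambda+2\le b\le\lambda$, put $m_b=\lfloor\Lambda/b\rfloor$ and
\[
h_b(p)=
\begin{cases}
\lfloor p/b\rfloor/m_b & \text{if } p\le\Lambda/2,\\
1-\lfloor(\Lambda-p)/b\rfloor/m_b & \text{if } p>\Lambda/2.
\end{cases}
\]
This is a $\Lambda$-scale. Indeed, a profile of volume at most $\Lambda$ has at most one item $p>\Lambda/2$. If it has one, its other items weigh at most $\lfloor(\Lambda-p)/b\rfloor/m_b$. If it has none, it weighs at most $\lfloor\Lambda/b\rfloor/m_b=1$. The scale $h_b$ is saturated because $\lambda-1>\Lambda/2$ and $\Lambda-\lambda+1<b$.

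For each such $b$, fix $g_b\in\G$ with $g_b\ge h_b$. Since $\lfloor p/b\rfloor+\lfloor(\Lambda-p)/b\rfloor\le m_b$, we have
\begin{equation}\label{eq:floor}
g_b(p)\ge\lfloor p/b\rfloor/m_b\qquad\text{for all }p.
\end{equation}

\subsection{Lower bounds}

\begin{theorem}\label{th:fewlower}
Let $n\ge3$. In each column of the following table, no $r$ measures at $\lambda$ certify $\Lambda$.
\[
\begin{array}{c|cccc}
r & 0 & 1 & 2 & 3\\ \hline
\lambda & n & 3n & 22n & 10n\\
\Lambda & 2n-3 & 4n-2 & 28n-2 & 12n-2
\end{array}
\]
\end{theorem}
\begin{proof}
In each case we assume the contrary and use the notations above. A pattern is written as the list of its sizes.

\medskip\noindent\textbf{No measure.} The scale $g_{n-1}$ belongs to $\G$, so $r\ge1$ by Lemma~\ref{le:dominate}.

\medskip\noindent\textbf{One measure.} The set $\G$ is a single point. We have $m_n=3$, so $g_n(n)\ge\frac13$. We also have $m_{2n}=1$, so $g_{2n}(2n)\ge1$, and the pattern $(n,2n)$ gives $g_{2n}(n)=0$. Thus $g_n\ne g_{2n}$, a contradiction.

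\medskip\noindent\textbf{Two measures.} The scales $g_b$ are defined for $6n\le b\le22n$. Let $e=g_{14n}$ and $f=g_{7n}$. As $m_{14n}=1$, we have $e(14n)\ge1$, so $e(p)=0$ for all $p\le8n$. As $m_{7n}=3$, inequality~\eqref{eq:floor} and the pattern $(7n,7n,8n)$ give
\[
f(7n)=f(8n)=\tfrac13 .
\]
In particular $e\ne f$. Since $\G$ lies on a line, every $g\in\G$ has the form $(1-t)e+tf$, and then $g(p)=tf(p)$ for $p\le8n$.

We first show that $f(6n)\ge\frac13$. Let $6n\le b<7n$, so that $m_b=4$, and write $g_b=(1-t)e+tf$. From $tf(b)=g_b(b)\ge\frac14$ we get $t>0$. The size $p=\lambda-b-1$ exceeds $\Lambda/2$, and $\Lambda-p=b+6n-1$ lies in $[b,2b)$. Hence $g_b(p)\ge h_b(p)=\frac34$. The pattern $(p,b+1)$ gives $g_b(b+1)\le\frac14\le g_b(b)$, and so $f(b+1)\le f(b)$. Chaining these inequalities yields $f(6n)\ge f(7n)=\frac13$.

The patterns $(6n,6n,10n)$ and $(10n,10n)$ now give
\[
f(10n)\le\tfrac13,\qquad e(10n)\le\tfrac12 .
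\]
Define $h(8n)=\frac14$, $h(10n)=\frac12$, $h(\lambda-1)=h(\lambda)=1$, and $h=0$ elsewhere. This is a saturated $\Lambda$-scale, because $\lambda-1+8n>\Lambda$ and because $8i+10j<28$ implies $i+2j\le4$ for $i,j\in\mathbb N$. Let $g=(1-t)e+tf\in\G$ dominate $h$. From $g(8n)\ge\frac14$ we get $t>0$, and the pattern $(7n,7n,8n)$ gives $t\le1$. Therefore
\[
g(10n)\le\frac{1-t}2+\frac t3<\frac12=h(10n),
\]
a contradiction.

\medskip\noindent\textbf{Three measures.} The set $\G$ lies in an affine plane, and so does its image under $\varphi(g)=(g(2n),g(3n),g(4n))$. For $b=6n,4n,3n,2n$ we have $m_b=1,2,3,5$ respectively. As $g_{6n}(6n)\ge1$, we get $\varphi(g_{6n})=(0,0,0)$. Inequality~\eqref{eq:floor} and the patterns $(2n,4n,4n)$, $(3n,3n,4n)$ and $(2n,2n,3n,3n)$ give
\begin{align*}
\varphi(g_{4n})&=(0,\,u,\,\tfrac12) &&\text{with } 0\le u\le\tfrac14,\\
\varphi(g_{3n})&=(v,\,\tfrac13,\,\tfrac13) &&\text{with } 0\le v\le\tfrac16,\\
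\varphi(g_{2n})&=(\tfrac15,\,w,\,\tfrac25) &&\text{with } 0\le w\le\tfrac3{10}.
\end{align*}
The determinant of these three vectors is
\[
\frac{u(1-6v)}{15}+\frac{vw}2-\frac1{30}\ \le\ \frac{1-6v}{60}+\frac{3v}{20}-\frac1{30}\ =\ \frac v{20}-\frac1{60}\ <\ 0 .
\]
So the four points are affinely independent, a contradiction.
\end{proof}

\subsection{Upper bounds}

We begin with an optimal pair of measures $\alpha,\beta$. They vanish on the items of size at most $\frac{3\lambda}{11}$. The other items form five classes.
\[
\begin{array}{c|ccccc}
\text{class} & \cl A & \cl B & \cl C & \cl D & \cl E\\ \hline
11p/\lambda & (3,4] & (4,5] & (5,7] & (7,8] & (8,11]\\
\alpha(p) & 0 & 1 & 1 & 2 & 2\\
\beta(p) & 2 & 2 & 3 & 4 & 6
\end{array}
\]
Consider the conditions
\begin{equation}\label{eq:two}
\vol(Y)\le\lambda T,\qquad \alpha(Y)\le2T,\qquad \beta(Y)\le6T.
\end{equation}

\begin{lemma}\label{le:two}
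If $\opt_T(Y)\le\lambda$, then \eqref{eq:two} holds. If \eqref{eq:two} holds, then $\opt_T(Y)\le\frac{14}{11}\lambda$.
\end{lemma}
\begin{proof}
Look at the classified items of a pattern. An $\cl E$ is alone, and a $\cl D$ is alone or with one $\cl A$. In the absence of $\cl D$ and $\cl E$, there are at most two items, or they form $\cl{AAA}$ or $\cl{AAB}$. In every case $\alpha\le2$ and $\beta\le6$. This proves the first claim.

For the second, by Lemma~\ref{le:greedy} it suffices to place the classified items in $T$ boxes of size $\frac{14}{11}\lambda$. We do so by induction on $T$, using only $\alpha\le2T$ and $\beta\le6T$. For $T=0$ there is no item. If one of the groups $\cl E$, $\cl{AD}$, $\cl{CC}$ is present, put it in a box. This lowers $\alpha$ by $2$ and $\beta$ by $6$, and induction applies.

Suppose that none of these groups is present. If there is no $\cl A$, put each $\cl D$ alone and the other items in pairs. This uses $\lceil\alpha/2\rceil\le T$ boxes. Otherwise there are only $n_{\cl A}\ge1$ items $\cl A$, $n_{\cl B}$ items $\cl B$, and at most one $\cl C$.
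\begin{itemize}
\item If there is no $\cl C$, then $n_{\cl B}\le2T$ and $n_{\cl A}+n_{\cl B}\le3T$. Put at most two items $\cl B$ in each box, and complete with items $\cl A$ up to three items per box. Each load is at most $\frac{5+5+4}{11}\lambda$.
\item If there is one $\cl C$, then $n_{\cl B}\le2T-1$ and $n_{\cl A}+n_{\cl B}\le3T-2$. Put it in a box with a $\cl B$ if there is one, and with an $\cl A$ otherwise. The remaining items satisfy the two inequalities of the previous case for $T-1$ boxes.\qedhere
\end{itemize}
\end{proof}

The next construction combines two standard ideas: rounding to a uniform grid~\cite{fs,hs}, and removing pairs of items which fill a box exactly~\cite{mt}.

\begin{lemma}\label{le:grid}
Let $m\ge1$ and $2m<N\le m(m+2)$ be integers. For every $\lambda$, some $\lfloor N/2\rfloor-m+1$ measures certify $(1+\frac mN)\lambda$.
\end{lemma}
\begin{proof}
Let $M=N-1$. The \emph{level} of an item $p$ is $\lceil Np/\lambda\rceil-1$. The item is \emph{large} if its level is at least $m$; otherwise $p\le m\lambda/N$. Let $\nu(X)$ be the least number of groups into which the large items of $X$ can be split so that the levels in each group sum to at most $M$.

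The levels in a pattern sum to at most $M$, so $\opt_T(X)\le\lambda$ implies $\nu(X)\le T$. Conversely, a group has at most $m+1$ items, hence volume at most $(M+m+1)\lambda/N=(1+\frac mN)\lambda$. By Lemma~\ref{le:greedy}, it suffices to give measures which determine $\nu$.

Let $n_i$ be the number of items of level $i$, with $n_{M/2}=0$ if $M$ is odd. Our measures are
\[
\delta_i=n_i-n_{M-i}\quad(m\le i<M/2),\qquad \gamma=n_{M/2}+2\sum_{i>M/2}n_i .
\]
Removing an item of level above $M-m$ lowers $\nu$ by one, as it is alone in its group. Removing two items of levels $i$ and $M-i$, with $m\le i\le M/2$, also lowers $\nu$ by one. Indeed, if they are in different groups of an optimal split, we can exchange the first with all the companions of the second.

Both removals preserve the $\delta_i$, the parity of $\gamma$, and $\nu-\gamma/2$. When no removal is possible, the levels of the remaining large items are determined by the $\delta_i$ and the parity of $\gamma$. So the measures determine $\nu-\gamma/2$, and hence $\nu$.
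\end{proof}

\begin{theorem}\label{th:fewupper}
For every $\lambda$ and for $r=0,1,2,3,8$, some $r$ measures certify respectively $2\lambda$, $\frac43\lambda$, $\frac{14}{11}\lambda$, $\frac54\lambda$, $\frac{13}{11}\lambda$.
\end{theorem}
\begin{proof}
Use Lemma~\ref{le:greedy} for $r=0$ and Lemma~\ref{le:two} for $r=2$. For $r=1,3,8$, use Lemma~\ref{le:grid} with $(m,N)=(1,3)$, $(2,8)$, $(4,22)$. For $(1,3)$, the measure $\gamma$ is twice the scale of~\cite{bcgq}, and the bound is theirs.
\end{proof}

\subsection{Computation with two measures}

We adapt the dynamic program of~\cite{bcgq}. We also use Theorem~7 of~\cite{bcgq}: a feasible packing of minimum volume can be computed with $O(KP^7)$ operations.

\begin{corollary}
\Mbot\ has a $\frac{14}{11}$-approximation algorithm which uses $O(KP^3T^3+KP^7)$ arithmetic operations.
\end{corollary}
\begin{proof}
Fix $\lambda<\frac{11}3P$. A \emph{budget} is an integer vector $\mathbf w$ with $0\le\mathbf w\le(\lambda T,2T,6T)$. Consider the packings which have team sizes at most $\lambda$, satisfy $(\vol,\alpha,\beta)\le\mathbf w$ and meet the demands $d_1,\dots,d_{k-1}$. Let $F_k(\mathbf w)$ be their largest production of type $k$, or $-\infty$ if there is no such packing. Then $F_k(\mathbf w)$ is the maximum of the following values:
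\begin{itemize}
\item $0$, if $k=1$ or $F_{k-1}(\mathbf w)\ge d_{k-1}$;
\item $c_{pk}+F_k\bigl(\mathbf w-(p,\alpha(p),\beta(p))\bigr)$, for each $p\le\min(\lambda,P)$ which leaves a nonnegative budget.
\end{itemize}
With $O(KP\lambda T^3)$ operations, we thus find a feasible packing satisfying~\eqref{eq:two} if one exists. If some $\lambda<\frac{11}3P$ succeeds, the smallest one is at most $H^*$, and the proof of Lemma~\ref{le:two} builds the required schedule.

Otherwise $H^*\ge\frac{11}3P$. Take a feasible packing of minimum volume $V\le TH^*$. Fill the periods in turn, closing each as soon as its load reaches $V/T$. Identical teams are placed in bulk, with one division each time. Every load is at most $H^*+P\le\frac{14}{11}H^*$.
\end{proof}

\section{Certification with many measures}\label{sec:many}

\begin{theorem}\label{th:many}
Let $0<\eps<1$ be rational.
\begin{enumerate}
\item If $r\eps\ge\ln\frac1\eps+1$, then for every $\lambda$ some $r$ measures certify $(1+\eps)\lambda$.
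\item If $r\eps\le\ln\frac1\eps-5$, then there are arbitrarily large $\lambda$, with $\eps\lambda$ an integer, at which no $r$ measures certify $(1+\eps)\lambda$.
\end{enumerate}
\end{theorem}

The first item is geometric rounding. For the second, we must show that sizes much closer than the allowed error $\eps\lambda$ have to be distinguished. The idea is to force many items of nearly equal size into one box, where their differences add up.

\subsection{A set of distinguishable sizes}

Let $\eps\le\frac1{16}$ be rational, $J=\lfloor\log_2\frac1{8\eps}\rfloor$ and $\kappa=\lceil1/\eps\rceil$. For $1\le j\le J$, define
\[
a_j=2^j\eps\le\tfrac18,\qquad q_j=1+\frac{\eps}{1-4a_j},\qquad
S_j=\{a_jq_j^{\,i}: i\in\mathbb N\}\cap[a_j,\,2a_j-\eps).
\]
We call $S_j$ the $j$-th \emph{band}. The bands are disjoint; let $S$ be their union. Let $\lambda$ be any common multiple of the denominators of $\eps$ and of the elements of $S$. In this subsection, sizes and loads are expressed in units of $\lambda$.

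\begin{lemma}\label{le:count}
We have $\eps\,(|S|-J-1)>\ln\frac1\eps-5$.
\end{lemma}
\begin{proof}
The band $S_j$ has at least $\ln(2-2^{-j})/\ln q_j$ elements. Since $\ln q_j\le\eps/(1-4a_j)$ and $\ln(2-2^{-j})\ge\ln2-2^{-j}$, we get
\[
\eps|S_j|\ge(1-4a_j)(\ln2-2^{-j})\ge\ln2-2^{-j}-4a_j\ln2 .
\]
Now $\sum_j4a_j\le8a_J\le1$ and $J\ge\log_2\frac1\eps-4$. Summing over $j$ gives $\eps|S|\ge\ln\frac1\eps-5\ln2-1$. Finally, $\eps(J+1)\le\eps2^J\le\frac18$ and $5\ln2+\frac98<5$.
\end{proof}

The next lemma completes each box with a complementary item. This device is common in lower bounds for online scheduling, see for instance~\cite{ah}.

\begin{lemma}\label{le:separate}
Let $U,U'$ be nonzero profiles with disjoint supports contained in $S$. Suppose that all their multiplicities are multiples of $\kappa$, and that they have the same number of items in each band. Then there is a profile $Z$ with $T\ge1$ items, and no more items than $U$, such that one of $\opt_T(U+Z)$, $\opt_T(U'+Z)$ is at most $1$ and the other exceeds $1+\eps$.
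\end{lemma}
\begin{proof}
Let $S_j$ be the highest occupied band, and write $a=a_j$, $q=q_j$. Let $s$ be the smallest size of $S_j$ which occurs in $U$ or $U'$. By symmetry, assume that it occurs in $U$. Then every item of $U'$ in $S_j$ has size at least $qs$.

Put $\ell=\lfloor(1-2a)/s\rfloor$. As $a\le s<2a$, we have $1\le\ell\le\kappa$ and
\[
1-4a<\ell s\le1-2a .
\]
Set aside $\ell$ items of size $s$ in $U$. The profile $Z$ consists of one \emph{special} item of size $1-\ell s$ and, for each other item $s'$ of $U$, one \emph{ordinary} item of size $1-s'$. By construction, $U+Z$ fills exactly $T$ boxes of size $1$.

Suppose that $U'+Z$ fits in $T$ boxes of size $1+\eps$. Every item $s'$ of $U$ satisfies $s'<2a-\eps$. So the ordinary items are larger than $1-2a+\eps$, and all items of $Z$ have size at least $2a$. Hence no two of them share a box, and each box contains exactly one.

The box of an ordinary item $1-s'$ has remaining room $s'+\eps<2a$, so it receives at most one item of $S_j$. If $s'$ lies in a lower band, then $s'+\eps<2a_{j-1}=a$, so it receives none. Let $n_j$ be the common number of items of $U$ and $U'$ in $S_j$. The ordinary boxes receive at most $n_j-\ell$ of these items of $U'$. At least $\ell$ of them must therefore join the special item, whose box has load at least
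\[
1-\ell s+\ell qs=1+\frac{\ell s}{1-4a}\,\eps>1+\eps .
\]
This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{th:many}}

\begin{proof}
1. Let $r_0=\lceil\ln\frac1\eps/\ln(1+\eps)\rceil$. For $1\le i\le r_0$, the $i$-th measure counts the items of size in $(\eps(1+\eps)^{i-1}\lambda,\,\eps(1+\eps)^i\lambda]$. These intervals cover all sizes above $\eps\lambda$.

Let $X,Y$ have the same signature, with $\opt_T(X)\le\lambda$. In an optimal placement of $X$, discard the items of size at most $\eps\lambda$. Replace the others bijectively by items of $Y$ from the same intervals. The loads are at most $(1+\eps)\lambda$, and Lemma~\ref{le:greedy} places the rest of $Y$. Since $\ln(1+\eps)\ge\frac{\eps}{1+\eps}$ and $\ln\frac1\eps+1\le\frac1\eps$, we have
\[
r_0\le\frac{\ln(1/\eps)}\eps+\ln\frac1\eps+1\le\frac{\ln(1/\eps)+1}{\eps}\le r .
\]

2. The hypothesis implies $\eps\le e^{-5}<\frac1{16}$. Take $S$ and $\lambda$ as in the previous subsection, and any $r$ measures. We look for $z\in\mathbb Q^S$ whose volume, whose $r$ measures and whose sums over the $J$ bands all vanish. By Lemma~\ref{le:count}, these $r+J+1$ homogeneous equations are fewer than the $|S|$ unknowns. So there is a solution $z\ne0$, and we may scale it so that its entries are integer multiples of $\kappa$.

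Let $U$ and $U'$ be the positive and negative parts of $z$. They have the same signature and satisfy the hypotheses of Lemma~\ref{le:separate}. Then $U+Z$ and $U'+Z$ also have the same signature, and they show that $(1+\eps)\lambda$ is not certified.
\end{proof}

\subsection{Summaries under insertions and deletions}

Lemma~\ref{le:separate} also applies to summaries which are not linear. A \emph{dynamic summary} is a deterministic algorithm which reads, in one pass, insertions and deletions of items with sizes in $\{1,\dots,\lambda\}$. Only present items are deleted, and at most $n$ items are present at any time. The algorithm then receives $T$ and must distinguish $\opt_T\le\lambda$ from $\opt_T>(1+\eps)\lambda$. Its \emph{memory} is the number of bits kept between two updates.

\begin{corollary}
Fix a rational $\eps\le\frac1{16}$, and $\lambda$ as in Lemma~\ref{le:separate}. As $n\to\infty$, the least memory of a dynamic summary lies between
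\[
\frac{\ln(1/\eps)-5}{\eps}\,\log_2n-O(1)
\qquad\text{and}\qquad
\frac{\ln(1/\eps)+2}{\eps}\,\log_2n+O(1),
\]
where the $O(1)$ terms depend only on $\eps$ and $\lambda$.
\end{corollary}
\begin{proof}
For the upper bound, store the volume and the $r_0$ counters above.

For the lower bound, let $Q=\lfloor n/(2\kappa|S|)\rfloor$. There are $Q^{|S|}$ profiles on $S$ with multiplicities in $\{0,\kappa,\dots,(Q-1)\kappa\}$, and each has at most $n/2$ items. Their band counts take at most $(|S|Q)^J$ values. So at least $Q^{|S|-J}/|S|^J$ of them have the same band counts.

Inserting two different profiles of this family must lead to different memory states. Otherwise, continue both runs by deleting the common part of the two profiles, and then inserting the profile $Z$ which Lemma~\ref{le:separate} gives for the remainders. The two runs would return the same answer, and one would be wrong. Lemma~\ref{le:count} concludes.
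\end{proof}

\section{Conclusion and perspectives}

For algorithms which select a packing through a filter, the ratio $\frac43$ of~\cite{bcgq} is optimal with one measure, and a second measure brings exactly $\frac{14}{11}$. Ratio $1+\eps$ takes $(\ln\frac1\eps+O(1))/\eps$ measures, so geometric rounding is asymptotically the best choice.

Our lower bounds do not cover algorithms which choose their measures from the instance, combine several unrelated filters, or schedule many packings for each guess. Their power with a given number of measures is a natural next question.

Two finite questions also remain. We only locate $\rho_3$ between $\frac65$ and $\frac54$, and the number of measures needed for the ratio $\frac{13}{11}$ of \textsc{Multifit} between four and eight. Lemma~\ref{le:dominate} turns the lower bounds into questions on the dimension of a family of scales, which may be accessible to a computer search.

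\end{document}
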